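# Selective quantum state tomography without entanglement between sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective tomography estimates any element of a density matrix, chosen after the experiment, to error $\epsilon$ from $O(\epsilon^{-2})$ copies. Its measurement entangles the sites of the system. We ask what the task costs when all measurements are separable across the sites, and show the following. (i) A fixed measurement on three copies, needing no entanglement, quantum memory or communication between sites, estimates any element of the state or of any reduced state from $O(\epsilon^{-4})$ copies, whatever the dimension. (ii) For small $\epsilon$ and $n\ge\epsilon^{-2}$ qubits this rate is optimal among adaptive separable measurements on single copies, and among nonadaptive separable measurements on any constant number of copies. (iii) Three copies are necessary: for large $n$ and $2^{-n}\le\epsilon\le1/6$, nonadaptive separable measurements on one or two copies have sample complexity $\exp(\Theta(\sqrt{n\log(1/\epsilon)}))$. (iv) If each site can jointly measure a constant number $t\ge3$ of copies, the modulus of an element has sample complexity $\Theta(\epsilon^{-3})$ for small $\epsilon$ and $n\ge1/\epsilon$.

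## Introduction

A large quantum device cannot be read out in full, since complete tomography consumes a number of copies exponential in the number of sites. The selective quantum state tomography (SQST) of Morris and Dakić [1] avoids this cost. One record of $O(\epsilon^{-2}\log\delta^{-1})$ outcomes gives any requested element $\rho_{ij}$ to error $\epsilon$ with failure probability $\delta$, and the request may arrive after the experiment is over.

That record is taken in mutually unbiased bases, most of which are entangled. The related schemes based on global classical shadows also use entangled bases [2,3]. Such measurements are expensive on a processor and may be unavailable on a network. Random single-qubit measurements are always available, but their standard estimator for a matrix element has variance exponential in the number of qubits [2].

If the element is named in advance, the measurement can be tailored to it [4,5], and single-qubit measurements suffice [6]. Threshold tomography [7] and the sparse-state algorithm of Lee, Jiang and Sharma [6] first measure the diagonal and then use $|\rho_{ij}|^2\le\rho_{ii}\rho_{jj}$ to decide which elements to measure. These are the closest precedents for our protocol, which uses the same inequality. They rely on a central controller, and they do not determine the optimal cost for arbitrary states.

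Adaptivity is also known to give exponential savings on specially constructed families of states [8]. For Pauli observables, measuring a bounded number of copies at a time can force an $\epsilon^{-4}$ rate [9]. That obstruction applies to entangled measurements too, so it does not transfer to matrix elements, for which SQST achieves $\epsilon^{-2}$.

Here we show that SQST remains dimension independent without entanglement, and that the number of copies is then squared. Suppose the copies are measured in blocks of $t$, each by a measurement separable across the sites. These measurements are either fixed in advance or chosen adaptively. For constant $t$ and $\delta$, small $\epsilon$ and $n\ge\epsilon^{-2}$ qubits, we obtain the following sample complexities.

| Separable measurements | Element $\rho_{ij}$ | Modulus $\lvert\rho_{ij}\rvert$ |
|---|---|---|
| fixed, $t\le2$ | $\exp(\Theta(\sqrt{n\log(1/\epsilon)}))$ | not studied |
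| adaptive, $t=1$ | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-4})$ |
| fixed, $t\ge3$ | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-3})$ |
| adaptive, $t\ge2$ | $\Omega(\epsilon^{-3})$ and $O(\epsilon^{-4})$ | $\Theta(\epsilon^{-3})$ |

The protocols behind the upper bounds need no communication between sites during the experiment. The lower bounds allow unlimited classical communication within each block.

## Separable Measurements

Consider $n$ sites, each with a finite or countable computational basis. Write $\rho^S$ for the reduced state on a set $S$ of sites. A *query* $(S,i,j)$ asks for $\rho^S_{ij}$. A protocol has accuracy $(\epsilon,\delta)$ if, for every state and every query revealed after all measurements, its answer is within $\epsilon$ with probability at least $1-\delta$. Throughout, $\epsilon\le1/6$ and $\delta\le1/3$. The lower bounds use only qubits and only queries about the whole state.

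A POVM on $t$ copies is *separable* if each element is a sum of operators $\bigotimes_sF_s$, where $F_s\succeq0$ acts on the $t$ systems at site $s$. This includes local operations and classical communication, with a local quantum memory that holds a block. In the lower bounds each POVM has finitely many outcomes.

A separable $t$-copy protocol measures its $N$ copies in blocks of $t$ with such POVMs. It is *fixed* if all the POVMs are chosen, possibly at random, before any outcome is seen. An *adaptive* protocol may choose each from the earlier outcomes.

Our building block is the $d=2$ measurement of [1]. For distinct basis states $a,b$ and $\omega^4=1$, let

$$E^{ab}_\omega=\tfrac14\big(|a\rangle+\omega|b\rangle\big)\big(\langle a|+\bar\omega\langle b|\big).$$

Complete these to a POVM with the projector onto the remaining levels, labelled $\omega=0$. For a qubit, this is a measurement of $X$ or $Y$ chosen by a fair coin. Summing over $\omega$ gives

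$$\sum_\omega\bar\omega\,E^{ab}_\omega=|b\rangle\langle a|,\qquad\sum_\omega\omega\,E^{ab}_\omega=|a\rangle\langle b|.\tag{1}$$

## Selective Tomography on Three Copies

To measure $\rho_{ij}$, a site needs to know only its own entries of $i$ and $j$. We let the state supply them. Each site $s$ independently repeats the following steps on $B$ triples of copies.

1. Measure the first two copies in the computational basis, obtaining $x_s$ and $y_s$.
2. If $x_s\ne y_s$, measure the third copy with $E^{x_sy_s}$ and record $\eta_s=\bar\omega$.
3. If $x_s=y_s$, measure the third copy in the computational basis. Record $\eta_s=1$ if the outcome is $x_s$, and $\eta_s=0$ otherwise.

In both cases $\eta_s$ has modulus at most one and estimates $|y_s\rangle\langle x_s|$ without bias. Hence, for every $S$,

$$\mathbb E\Big[\prod_{s\in S}\eta_s\;\Big|\;x,y\Big]=\langle x_S|\rho^S|y_S\rangle.\tag{2}$$

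Say that a triple *matches* the query $(S,i,j)$ if $x_S=i$ and $y_S=j$. By positivity, this has probability

$$\rho^S_{ii}\rho^S_{jj}\ge|\rho^S_{ij}|^2.\tag{3}$$

In post-processing, fix a threshold $m$. If at least $m$ triples match, answer with the average of $\prod_{s\in S}\eta_s$ over the first $m$ of them. Otherwise answer zero.

Take $B=\lceil2m\epsilon^{-2}\rceil$. Conditioned on all the strings $x,y$, the third copies are independent. Hoeffding's inequality for the real and imaginary parts shows that an average errs by more than $\epsilon$ with probability at most $4e^{-m\epsilon^2/4}$.

The answer zero is wrong only if $|\rho^S_{ij}|>\epsilon$. In that case Eq. (3) gives at least $2m$ expected matches, and by Chernoff's bound there are fewer than $m$ with probability at most $e^{-m/4}$. Choosing $m=\lceil4\epsilon^{-2}\ln(5/\delta)\rceil$ proves the following.

**Theorem 1.** *The three-copy protocol has accuracy $(\epsilon,\delta)$ for elements of all reduced states using $O(\epsilon^{-4}\log\delta^{-1})$ copies, independently of $n$ and of the local dimensions.*

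The protocol can be viewed as a fixed protocol with $t=3$, or as an adaptive one with $t=1$. Its guarantee for reduced states has no counterpart in global SQST or global shadows, whose error bounds grow exponentially with the number of sites traced out.

## Relation to Full State Tomography

The same record gives all elements at once. Fix $S$. Each triple matches exactly one pair $(i,j)$, so at most $B/m\le3\epsilon^{-2}$ pairs reach the threshold. Which pairs do so depends only on the strings $x,y$. Also, at most $\epsilon^{-2}$ elements of $\rho^S$ exceed $\epsilon$ in modulus, because $\operatorname{tr}(\rho^S)^2\le1$. A union bound over these two lists gives

$$\Pr\big[\|\hat\rho^S-\rho^S\|_{\max}>\epsilon\big]\le13\,\epsilon^{-2}e^{-m\epsilon^2/4}.$$

Thus, for any family $\mathcal S$ of subsets, all the states $\rho^S$ with $S\in\mathcal S$ are learned in the max norm from

$$N=O\Big(\epsilon^{-4}\log\frac{|\mathcal S|}{\epsilon\delta}\Big)$$

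copies. Each estimate has at most $3\epsilon^{-2}$ nonzero entries. For the whole state the cost is independent of $n$. For all $k$-site marginals it is $O(\epsilon^{-4}\log(n^k/\epsilon\delta))$, with no factor exponential in $k$.

## Estimation of Moduli

Now allow each site to measure two copies jointly. Bell measurements are known to reveal the magnitudes of Pauli expectations [10]. The analogue here is a *pair measurement*. The site projects onto the subspaces $\mathrm{span}\{|ab\rangle,|ba\rangle\}$ and reports the unordered pair $\{a,b\}$. If $a\ne b$, it then applies the POVM of Eq. (1) to the two levels $|ab\rangle,|ba\rangle$.

Say that a pair or triple of copies *fits* the query if its unordered pair at every $s\in S$ is $\{i_s,j_s\}$. This has the same probability $\pi$ for pairs and for triples.

A fitting triple gives an unbiased estimate of $\rho^S_{ij}$ of modulus at most one: conjugate $\eta_s$ wherever $x_s\ne i_s$. For a pair, let $\xi=0$ unless it fits. If it fits, let $\xi$ be the product, over $s\in S$ with $i_s\neq j_s$, of the phases that estimate $|j_si_s\rangle\langle i_sj_s|$. Then

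$$\mathbb E\xi=|\rho^S_{ij}|^2,\qquad|\xi|\le1,\qquad\mathbb E|\xi|^2=\pi.$$

Triples work well when $\pi$ is large, and pairs when it is small. Measure $B=\lceil2m/\epsilon\rceil$ of each. If at least $m$ triples fit, answer with the modulus of the average over the first $m$. Otherwise answer $\sqrt{\max(0,\operatorname{Re}\xi_{\rm av})}$, where $\xi_{\rm av}$ is the average over all $B$ pairs.

The first answer errs with probability at most $4e^{-m\epsilon^2/4}$. If $\pi\ge\epsilon$, the second is used with probability at most $e^{-m/4}$. If $\pi<\epsilon$, Bernstein's inequality gives

$$\Pr\big[\,\big|\operatorname{Re}\xi_{\rm av}-|\rho^S_{ij}|^2\big|>\epsilon^2\big]\le2\exp\Big(-\frac{B\epsilon^4}{2\pi+4\epsilon^2/3}\Big)\le2e^{-m\epsilon^2/2}.$$

Since $|\sqrt u-\sqrt v|\le\sqrt{|u-v|}$, the total failure probability is at most $6e^{-m\epsilon^2/4}$.

**Theorem 2.** *A fixed three-copy protocol without communication, in which each site jointly measures at most two copies, estimates $|\rho^S_{ij}|$ with accuracy $(\epsilon,\delta)$ from $O(\epsilon^{-3}\log\delta^{-1})$ copies.*

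## Optimality of the Error Scaling

We construct many coherences that a separable measurement can only probe one at a time. The method is to average the information over alternatives to a common reference state, as in [11,12].

Use $K\le n$ qubits and leave the rest in $|0\rangle$. A separable POVM remains separable when these spectators are removed. Fix $1\le r<K/2$, and let $\Pi_w$ project onto the strings of weight $w$. For each set $R$ of $r$ qubits, put

$$A_R=\bigotimes_{s\in R}Z_s\otimes\bigotimes_{s\notin R}|0\rangle\langle1|_s,\qquad\Delta_R=A_R+A_R^\dagger .$$

With $\theta=3\epsilon$, define

$$\rho_0=\frac12\,\frac{I}{2^K}+\sum_{w=0}^r\frac{\Pi_w+\Pi_{K-w}}{4(r+1)\binom Kw},\qquad\rho_{R,\pm}=\rho_0\pm\theta\Delta_R .$$

The operator $\Delta_R$ is a direct sum of $2\times2$ blocks $\pm X$, each joining a string of weight $w\le r$ to one of weight $K-(r-w)$. Comparing with the two diagonal entries of $\rho_0$ gives

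$$\pm\theta\Delta_R\preceq\kappa\rho_0,\qquad\kappa=4(r+1)\theta\max_w\sqrt{\tbinom Kw\tbinom K{r-w}}.\tag{4}$$

We will always arrange that $\kappa\le1/(2t)$. Then $\rho_{R,\pm}$ are states, and $\rho_{R,\pm}^{\otimes t}\succeq\frac12\rho_0^{\otimes t}$.

Consider the element joining $0^K$ to the indicator string of the complement of $R$. It equals $0$ in $\rho_0$ and $\pm3\epsilon$ in $\rho_{R,\pm}$. An accurate protocol therefore distinguishes $\rho_{R,+}$ from $\rho_{R,-}$ once $R$ is revealed. Even a protocol for moduli distinguishes $\rho_0$ from $\rho_{R,+}$. By data processing, the two record distributions must have relative entropy at least $(1-2\delta)\ln\frac{1-\delta}{\delta}=\Omega(\log\delta^{-1})$.

For a POVM $M$ on $t$ copies, define a seminorm on Hermitian operators by

$$\|G\|_M^2=\sum_v\frac{(\operatorname{tr}M_vG)^2}{\operatorname{tr}M_v\rho_0^{\otimes t}}.$$

Relative entropy is bounded by the $\chi^2$ divergence. So whenever $\sigma'\succeq\frac12\rho_0^{\otimes t}$, the outcome distributions satisfy

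$$D\big(M(\sigma)\,\|\,M(\sigma')\big)\le2\|\sigma-\sigma'\|_M^2.\tag{5}$$

**One copy at a time.** Let $t=1$. Refining a POVM can only increase the seminorm, so take $M_v=w_v|\phi_v\rangle\langle\phi_v|$ with unit product vectors $\phi_v$ and $\sum_vw_v=2^K$. If a product vector $\phi$ has $\langle Z_s\rangle=z_s$, then

$$\langle\phi|\Delta_R|\phi\rangle^2\le4\cdot4^{r-K}\prod_{s\in R}z_s^2\prod_{s\notin R}(1-z_s^2).$$

The last two products give the probability that independent coins with biases $z_s^2$ show heads exactly on $R$. They therefore sum over $R$ to at most one. Since $\langle\phi|\rho_0|\phi\rangle\ge2^{-K-1}$, every separable POVM obeys

$$\sum_R\|\Delta_R\|_M^2\le8\cdot4^r.\tag{6}$$

Now apply the chain rule to the relative entropy between the records for $\rho_0$ and for $\rho_{R,+}$. The histories are drawn under $\rho_0$, so their distribution does not depend on $R$. By Eqs. (5) and (6), the average over $R$ is at most $16\cdot4^r\theta^2N/\binom Kr$. Hence, whenever $\kappa\le1/2$,

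$$N=\Omega\Big(4^{-r}\tbinom Kr\,\epsilon^{-2}\log\delta^{-1}\Big).\tag{7}$$

Suppose $n\ge\epsilon^{-\gamma}$. Take $r=\lceil2/\gamma\rceil$ and $K=\lfloor c_r\epsilon^{-2/r}\rfloor$. For a small constant $c_r\le 1$ we have $\kappa\le4(r+1)\theta K^{r/2}\le1/2$. For small $\epsilon$ we also have $\binom Kr=\Omega_r(\epsilon^{-2})$, so $N=\Omega_\gamma(\epsilon^{-4}\log\delta^{-1})$.

For fewer qubits, fix an integer $C\ge5$ and take

$$K=Cr,\qquad r=\Big\lfloor\frac{(2-1/C)\ln(1/\epsilon)}{\ln(2eC)}\Big\rfloor .$$

The product of binomials in Eq. (4) is at most $\binom{2K}r\le(2eC)^r$, so $\kappa\to0$ as $\epsilon\to0$. Equation (7) gives $N=\Omega((C/4)^r\epsilon^{-2})$ on $O_C(\log\epsilon^{-1})$ qubits. The exponent of $1/\epsilon$ in this bound tends to $4$ as $C$ grows.

**Several copies at a time.** Take $r=1$, so that $R=\{s\}$ and $\kappa=8\theta\sqrt K$. Section A of the supplementary material shows that, for $K\ge3$, $\theta\le1/8$ and $\kappa\le1/(2t)$, every separable $t$-copy POVM obeys

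$$\frac1K\sum_s\big\|\rho_{s,+}^{\otimes t}-\rho_0^{\otimes t}\big\|_M^2=O\Big(\frac{t^2\theta^2}K+t^2\theta^4K\Big),\tag{8}$$

$$\frac1K\sum_s\big\|\rho_{s,+}^{\otimes t}-\rho_{s,-}^{\otimes t}\big\|_M^2=O\Big(\frac{t^2\theta^2}K+t^3\theta^6K\Big).\tag{9}$$

The second terms come from joint measurements across copies. In Eq. (9) the even orders in $\theta$ cancel, which is why signs are harder than moduli.

For an adaptive protocol, take $K=\lfloor1/\theta\rfloor$ in Eq. (8) and use the chain rule under $\rho_0$ again. Each of the $N/t$ blocks contributes $O(t^2\epsilon^3)$ to the average relative entropy.

For a fixed protocol, take $K=\lfloor(16t\theta)^{-2}\rfloor$ in Eq. (9). Conditioned on the choice of POVMs, the relative entropy between the records for $\rho_{s,+}$ and $\rho_{s,-}$ adds over blocks. Each block contributes $O(t^4\epsilon^4)$ on average over $s$.

The restrictions on $t$ and $n$ below ensure the conditions on $K$, $\theta$ and $\kappa$ in both cases. We have proved the following.

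**Theorem 3.** *Consider separable protocols of accuracy $(\epsilon,\delta)$ on $n$ qubits.*

*(a) For each $\gamma>0$, all sufficiently small $\epsilon$ and $n\ge\epsilon^{-\gamma}$, an adaptive single-copy protocol needs $\Omega_\gamma(\epsilon^{-4}\log\delta^{-1})$ copies, even for moduli. If only $n/\log(1/\epsilon)\to\infty$ as $\epsilon\to0$, it needs $\epsilon^{-4+o(1)}$ copies.*

*(b) For $n\ge\epsilon^{-2}$ and $t\le1/(100\epsilon)$, a fixed $t$-copy protocol for elements needs $\Omega(t^{-3}\epsilon^{-4}\log\delta^{-1})$ copies.*

*(c) For $n\ge\epsilon^{-1}$ and $t\le1/(30\sqrt\epsilon)$, an adaptive $t$-copy protocol needs $\Omega(t^{-1}\epsilon^{-3}\log\delta^{-1})$ copies, even for moduli.*

Some condition on $n$ is unavoidable. For $n=o(\log\epsilon^{-1})$ and constant $\delta$, local shadows [2] already achieve $\epsilon^{-2-o(1)}$.

## Measurements on Two Copies

Our protocol spends one copy on the row, one on the column and one on the element. We now show that no fixed separable measurement on two copies can replace it. The construction follows the known link between polynomial approximation and indistinguishable distributions [13].

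Let $\deg_\alpha(n)$ be the least degree of a real polynomial that approximates the indicator of $0^n$ to within $\alpha$ on $\{0,1\}^n$. Buhrman, Cleve, de Wolf and Zalka [14] showed that

$$\deg_\alpha(n)=\Theta\big(\sqrt{n\log(1/\alpha)}\big),\qquad2^{-n}\le\alpha\le1/3.\tag{10}$$

For smaller $\alpha$ the degree is $\Theta(n)$, by monotonicity.

Put $n'=\lfloor n/5\rfloor$ and $k=\deg_{2\epsilon}(n')$. Linear programming duality supplies a real function $\nu$ on $\{0,1\}^{n'}$ such that

$$\sum_c|\nu(c)|=1,\qquad\sum_c\nu(c)f(c)=0\ \text{ whenever }\deg f<k,\tag{11}$$

and $\nu(0)>2\epsilon$. Choose a uniformly random ordered list $J$ of $n'$ distinct sites, with complement $D$, and define

$$\tau_J=\tfrac12\big(|0\rangle\langle0|^{\otimes D}+|1\rangle\langle1|^{\otimes D}\big)\otimes\sum_c|\nu(c)|\,|c\rangle\langle c|_J,$$

$$\Gamma_{J,\nu}=\tfrac12\big(|0\rangle\langle1|^{\otimes D}+|1\rangle\langle0|^{\otimes D}\big)\otimes\sum_c\nu(c)\,|c\rangle\langle c|_J.$$

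Section B shows that every separable single-copy POVM, and every $\nu$ satisfying Eq. (11), obeys

$$\mathbb E_J\sum_v|\operatorname{tr}M_v\Gamma_{J,\nu}|\le2^{1-k}(n+1)^2.\tag{12}$$

For an independent uniformly random string $u$, let $\sigma_\pm=X^u(\tau_J\pm\Gamma_{J,\nu})X^u$. Both are mixtures of GHZ states tensored with basis states. Their elements at $(u,u\oplus1_D)$ are $\pm\nu(0)/2$. An accurate protocol must therefore give records at total variation distance at least $1/3$, for every $J$ and $u$.

On one block,

$$\sigma_+^{\otimes2}-\sigma_-^{\otimes2}=2\,(X^u)^{\otimes2}\big(\tau_J\otimes\Gamma_{J,\nu}+\Gamma_{J,\nu}\otimes\tau_J\big)(X^u)^{\otimes2}.$$

Consider the first term. The state $\tau_J$ is a mixture of basis states $(a1_D,c')$, where $a$ is a fair bit and $c'$ has distribution $|\nu|$. The string $x=u\oplus(a1_D,c')$ is uniform and independent of $(J,a,c')$. Moreover,

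$$X^u\Gamma_{J,\nu}X^u=X^x\Gamma_{J,\nu'}X^x,\qquad\nu'(c)=\nu(c\oplus c'),$$

and $\nu'$ also satisfies Eq. (11).

Given $x$, a separable two-copy POVM acts on $\Gamma_{J,\nu'}$ as the single-copy POVM $X^x\langle x|M_v|x\rangle X^x$, where $\langle x|\cdot|x\rangle$ contracts the first copy. This POVM is separable and independent of $J$, so Eq. (12) applies. The second term is identical.

Each block thus contributes at most $4\cdot2^{-k}(n+1)^2$ to the expected total variation distance. For a fixed protocol the distance is subadditive over blocks, so

$$N\ge\frac{2^k}{12(n+1)^2}.$$

Section C gives a matching single-copy protocol. Together with Eq. (10), this proves the following.

**Theorem 4.** *For all sufficiently large $n$, $2^{-n}\le\epsilon\le1/6$ and $\delta=1/3$, the optimal sample complexity of fixed separable protocols for the elements of an $n$-qubit state is $\exp(\Theta(\sqrt{n\log(1/\epsilon)}))$, for both $t=1$ and $t=2$.*

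## Discussion

The dimension independence of selective tomography does not require entangled measurements. It is enough for each site to remember two of its own outcomes. On sufficiently many qubits, the price is a change from $\epsilon^{-2}$ to $\epsilon^{-4}$. Unlimited classical feedback between single-copy measurements does not lower this price, and neither does a local quantum memory of constant size used in fixed blocks.

One case remains open. With both feedback and local quantum memory on blocks of constant size, we know the optimal rate for moduli. For complex elements we only place the exponent between $3$ and $4$. Our bounds also do not show whether unlimited local quantum memory restores the $\epsilon^{-2}$ rate.

## Supplementary Material

### A. Information Bounds for Several Copies

Expand $\rho_{s,\pm}^{\otimes t}=\sum_\ell(\pm\theta)^\ell G_{s,\ell}$. Here $G_{s,\ell}$ is the sum of all tensor products with $\ell$ factors $\Delta_s$ and $t-\ell$ factors $\rho_0$.

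*First order.* Contracting $M$ with $\rho_0$ on all copies but one leaves a separable single-copy POVM, because $\rho_0$ is a mixture of product states. Applying Eq. (6) to each of the $t$ terms of $G_{s,1}$, followed by the triangle and Cauchy–Schwarz inequalities, gives

$$\sum_s\|G_{s,1}\|_M^2\le32t^2.\tag{13}$$

*Higher orders.* Write $\sigma=\rho_0^{\otimes t}$, which is diagonal with positive entries $\sigma_a$. We use the Braunstein–Caves bound [15], which holds for every POVM:

$$\|G\|_M^2\le\sum_{a,b}\frac{2|G_{ab}|^2}{\sigma_a+\sigma_b}.\tag{14}$$

To see it, write $G=(L\sigma+\sigma L)/2$ with $L$ Hermitian. Cauchy–Schwarz gives $(\operatorname{tr}M_vG)^2\le\operatorname{tr}(M_v\sigma)\operatorname{tr}(M_vL\sigma L)$. Dividing and summing over $v$ yields $\operatorname{tr}LG$, which is the right side of Eq. (14).

The operator $\Delta_s$ has four nonzero entries, all off-diagonal and of modulus one. Each joins a heavy string, $0^K$ or $1^K$, of population at least $1/8$ to a light string of population at least $1/(8K)$.

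A nonzero entry $(a,b)$ of $G_{s,\ell}$ thus differs in exactly $\ell$ copies. Its modulus $p$ is the product of the populations in the other copies. Among the $\ell$ differing copies, one of $a,b$ has at most $\lfloor\ell/2\rfloor$ light strings. Hence

$$\sigma_a+\sigma_b\ge p\,8^{-\ell}K^{-\lfloor\ell/2\rfloor}.$$

There are $\binom t\ell4^\ell$ choices for the differing copies and their entries, and for each choice the values $p$ sum to one. Therefore

$$\|G_{s,\ell}\|_M^2\le2\binom t\ell32^\ell K^{\lfloor\ell/2\rfloor}.$$

Put $h=32t\theta^2\sqrt K=4t\theta\kappa\le2\theta\le1/4$. For $\ell\ge2$, the quantity $\theta^{2\ell}\|G_{s,\ell}\|_M^2$ is at most $h^\ell$, and at most $h^\ell K^{-1/2}$ when $\ell$ is odd. Summing geometric series,

$$\sum_{\ell\ge2}\theta^\ell\|G_{s,\ell}\|_M\le2h,\qquad\sum_{\ell\ge3\text{ odd}}\theta^\ell\|G_{s,\ell}\|_M\le2h^{3/2}K^{-1/4}.$$

We have $h^2=O(t^2\theta^4K)$ and $h^3K^{-1/2}=O(t^3\theta^6K)$. Together with Eq. (13), these bounds give Eqs. (8) and (9).

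### B. Separable Measurements of a Hidden Coherence

We prove Eq. (12). Refine $M$ into multiples of product projectors, which can only increase the left side. For a unit product vector $\phi$ with $\langle Z_s\rangle=z_s$,

$$|\langle\phi|\Gamma_{J,\nu}|\phi\rangle|\le2^{-n}|g(1)|\prod_{s\in D}\sqrt{1-z_s^2},$$

where

$$g(\zeta)=\sum_c\nu(c)\prod_{s\in J}\big(1+(-1)^{c_s}\zeta z_s\big).$$

By Eq. (11), $g$ vanishes to order $k$ at zero. Cauchy's formula for its coefficients gives $|g(1)|\le2^{1-k}\,\mathbb E_\varphi|g(2e^{\mathrm i\varphi})|$, with $\varphi$ uniform.

For real $z$ with $|z|\le 1$, we have $\sqrt{1-z^2}\le1-z^2/2$ and $|1+2e^{\mathrm i\varphi}z|\le1+2z\cos\varphi+2z^2$. Consequently

$$|\langle\phi|\Gamma_{J,\nu}|\phi\rangle|\le2^{1-k-n}\,\mathbb E_\varphi\sum_c|\nu(c)|\prod_{s\in D}\Big(1-\frac{z_s^2}2\Big)\prod_{s\in J}\big(1+2(-1)^{c_s}z_s\cos\varphi+2z_s^2\big).$$

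All factors are nonnegative. Fix $c$ and $\varphi$. The random list $J$ labels the sites by $D$, $0$ or $1$, uniformly among labellings with prescribed proportions $(1-\beta,\beta_0,\beta_1)$. Here $\beta=\beta_0+\beta_1\le1/5$.

Independent labels with these probabilities have exactly these proportions with probability at least $(n+1)^{-2}$, since this is the most likely of at most $(n+1)^2$ types. We may therefore pass to independent labels at the cost of a factor $(n+1)^2$. The average factor at site $s$ is then

$$1+\tfrac12(5\beta-1)z_s^2+\lambda z_s\le1+\lambda z_s,\qquad\lambda=2(\beta_0-\beta_1)\cos\varphi.$$

The number $\lambda$ does not depend on $\phi$, and $|\lambda|\le2/5$. Hence

$$\mathbb E_J|\langle\phi|\Gamma_{J,\nu}|\phi\rangle|\le2^{1-k}(n+1)^2\langle\phi|\Omega|\phi\rangle,\qquad\Omega=\mathbb E_\varphi\sum_c|\nu(c)|\Big(\frac{I+\lambda Z}2\Big)^{\otimes n}.$$

The operator $\Omega$ is a state. Summing over the POVM gives Eq. (12).

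### C. A Fixed Single-Copy Protocol

We adapt the idea of lossy population recovery [16], which was brought to quantum estimation in [17]. By Eq. (10) and symmetrisation, there is a polynomial

$$q(c)=\sum_{\ell\le k}q_\ell\binom n\ell^{-1}\sum_{|U|=\ell}(-1)^{\sum_{s\in U}c_s}$$

within $\epsilon/2$ of the indicator of $0^n$, where now $1\le k\le n$ and $k=O(\sqrt{n\log(1/\epsilon)})$.

For $\zeta\in[-1,1]$, the sum $\sum_\ell q_\ell\zeta^\ell$ is the mean of $q$ over independent biased bits, so it has modulus at most $2$. Bernstein's growth estimate bounds it by $2(1+\sqrt2)^k$ on the unit circle. Thus $|q_\ell|\le2\cdot3^k$.

Measure each qubit independently in the computational basis with probability $\mu=k/(2n)$, and otherwise with $E^{01}$. Given a query $(i,j)$, let $D$ be the set where $i$ and $j$ differ.

For $s\in D$, let $\eta_s$ be the estimator of $|j_s\rangle\langle i_s|$ from Eq. (1), or zero if $s$ was measured in the computational basis. Let $T$ contain the sites outside $D$ that were measured in the computational basis, together with a fresh subset of $D$ sampled at rate $\mu$. Let $c_s$ be the outcome XOR $i_s$ on $T\setminus D$, and zero on $D$. The estimator is

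$$W=\prod_{s\in D}\frac{\eta_s}{1-\mu}\;\sum_{\ell\le k}q_\ell\binom n\ell^{-1}\mu^{-\ell}\sum_{U\subseteq T,\,|U|=\ell}(-1)^{\sum_{s\in U}c_s}.$$

Its mean is $\sum_cq(c)\rho_{i\oplus c,\,j\oplus c}$, summed over strings $c$ that vanish on $D$. The moduli of these matrix elements sum to at most one, so the bias is at most $\epsilon/2$.

Using $(1-\mu)^{-n}\le e^k$ and $\binom{|T|}\ell\big/\binom n\ell\le(|T|/n)^\ell$, we obtain

$$|W|\le2(3e)^k\sum_{\ell\le k}\big(2|T|/k\big)^\ell\le2(k+1)(3e)^ke^{2|T|}.$$

Since $|T|$ is binomial with mean $k/2$, it follows that $\mathbb E|W|^2=e^{O(k)}$. By Chebyshev's inequality, averaging $e^{O(k)}\epsilon^{-2}$ samples gives accuracy $(\epsilon,1/3)$. For $\epsilon\ge2^{-n}$ this number is $\exp(O(\sqrt{n\log(1/\epsilon)}))$, which completes the proof of Theorem 4.
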